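# On the Length of Orbits and Cyclic Quasimonotonicity of Finite Order

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bounded steepest descent curves of a quasiconvex function on $R^n$ are known to have finite length. This result is extended to operators which have no potential. It is shown that if a multivalued operator $T$ on $R^n$ is cyclically quasimonotone on cycles of at most $200n$ points, then its trajectories (the solutions of $\dot x\in -T(x)$) and its proximal sequences are self-contracted. Hence they have finite length whenever they are bounded. The linear dependence on $n$ cannot be avoided: for $n\ge 3$ there is an upper semicontinuous operator which is cyclically quasimonotone of order $n-1$ and has a periodic trajectory.

For cyclic monotonicity, order three suffices in every finite dimension. Bounded trajectories, and bounded proximal sequences with constant step, have finite length for every 3-cyclically monotone (more generally, angle-bounded) operator on $R^n$. For trajectories, order two does not suffice.

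## 1. Introduction

Cyclic quasimonotonicity was introduced by Daniilidis and Hadjisavvas [10], who showed that it holds for the subdifferential of every lower semicontinuous (lsc) quasiconvex function. Recently De Pascale and Pegon [12] proved a converse: on a separable Banach space, every cyclically quasimonotone operator has a quasiconvex potential. A potential has strong consequences for the dynamics. By a theorem of Manselli and Pucci [14], developed further in [11], [8] and [13], a steepest descent curve of a quasiconvex function on $R^n$ has length at most $C_n$ times its diameter. The reason is that such a curve is self-contracted, i.e. it never moves away from a point which it visits later. Monotonicity alone gives nothing of the kind, since the trajectories of the rotation by a right angle are circles. In section 2 we fix the notation and recall these results.

Between quasimonotonicity, which concerns two points, and cyclic quasimonotonicity, which concerns all cycles, lie the conditions on cycles of at most $k$ points. None of them yields a potential. This is known both for monotone operators [1], [4] and in the theory of revealed preference [15]. For maximal monotone operators with a zero, cyclic monotonicity of order three implies that trajectories converge, by Bruck's theorem on demipositive operators [7]. As far as we know, no estimate of the length has been derived from a condition of finite order alone.

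In section 3 we show that along an orbit, a finite order does the work of all orders. If an operator on $R^n$ is cyclically quasimonotone of order $200n$, then all its trajectories and proximal sequences are self-contracted. No continuity, maximality or convexity of the domain is assumed. The proof rests on a geometric fact: a sequence in $R^n$ in which every step is nonzero and moves away from none of the earlier points has $O(n)$ terms. An example shows that order $n-1$ is not enough. Thus the order which forces bounded trajectories to have finite length grows exactly linearly with the dimension.

In section 4 we consider cyclic monotonicity, for which the answer is different. Here order three gives finite length of bounded trajectories in every finite dimension, and this is the least possible order. The proof covers all angle-bounded operators, as well as proximal sequences with constant step. We close with an application to variational inequalities.

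## 2. Cycles, orbits and self-contracted curves

We denote by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the Euclidean inner product and norm. Let $T:R^n\to 2^{R^n}$ be a multivalued operator, possibly with empty values. A *cycle* of $T$ consists of points $x_1,\dots,x_m$ and vectors $x_i^*\in T(x_i)$, and we put $x_{m+1}:=x_1$. The cycle is called *strict* if

$$\langle x_i^*,x_{i+1}-x_i\rangle>0,\qquad i=1,\dots,m. \tag{2.1}$$

Given $k\ge2$, the operator $T$ is called

(i) *$k$-cyclically monotone*, if $\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\le0$ for every cycle of at most $k$ points;

(ii) *$k$-cyclically quasimonotone*, if it has no strict cycle of at most $k$ points.

We refer to $k$ as the *order*. Clearly (i) implies (ii). For $k=2$ these properties are monotonicity and quasimonotonicity. If they hold for all $k$, we get cyclic monotonicity and the cyclic quasimonotonicity of [10]. The following known example shows that the orders are all different.

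**Example 2.1.** The rotation of $R^2$ by the angle $\pi/k$ is $k$-cyclically monotone [1], [4]. It is not $(k+1)$-cyclically quasimonotone. Indeed, on the consecutive vertices of a regular $(k+1)$-gon inscribed in the unit circle, the left side of (2.1) equals $\cos(\frac{2\pi}{k+1}-\frac{\pi}{k})-\cos\frac{\pi}{k}>0$.

By an *orbit* of $T$ we mean a map $x:J\to R^n$ of one of the following two kinds.

(a) A *trajectory*. Here $J$ is an interval of $R$, the map $x$ is locally absolutely continuous, and $-\dot x(r)\in T(x(r))$ almost everywhere. We denote by $E$ the set of interior points of $J$ at which the derivative exists and the inclusion holds. For $r\in E$ we set $x^*(r)=-\dot x(r)$.

(b) A *proximal sequence*. Here $J=\{0,1,2,\dots\}$ is finite or infinite and $E=J\setminus\{0\}$. For $r\in E$ we require $x(r-1)-x(r)=\alpha_r x^*(r)$, with a step $\alpha_r>0$ and a vector $x^*(r)\in T(x(r))$.

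In both cases, for $a<b$ in $J$ and $y\in R^n$ the following implication holds:

$$\langle x^*(r),y-x(r)\rangle\le0\ \text{ for all } r\in E\cap(a,b]\ \Longrightarrow\ |x(b)-y|\le|x(a)-y|. \tag{2.2}$$

In case (a) this follows by differentiating $|x(r)-y|^2$. In case (b) it follows by expanding $|x(r-1)-y|^2=|x(r)-y+\alpha_rx^*(r)|^2$.

The *length* $\ell(x)$ is the supremum of the sums $\sum_i|x(t_{i+1})-x(t_i)|$ over finite increasing sequences in $J$. The map $x$ is called *self-contracted* [11] if

$$|x(b)-x(c)|\le|x(a)-x(c)|\qquad\text{for all } a\le b\le c \text{ in } J. \tag{2.3}$$

The known results which connect these notions are the following.

**Theorem 2.2.** *(i) An operator $T$ on $R^n$ is cyclically quasimonotone if and only if there is a lsc quasiconvex function $f$ such that every $x^*\in T(x)$ is normal at $x$ to the set $\{f\le f(x)\}$ [12].*

*(ii) The trajectories of the gradient of a smooth quasiconvex function are self-contracted [11].*

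*(iii) There is a constant $C_n$ such that $\ell(x)\le C_n\operatorname{diam}x(J)$ for every self-contracted map $x:J\to R^n$ ([14] for Lipschitz curves; see [8], [13] for the general case).*

We shall need part (iii) with a small error allowed in (2.3). This extension is due to Daniilidis, Deville and Durand-Cartagena [9], and we include a proof along their lines.

**Lemma 2.3.** *Let $\lambda=1/(2n+2)$. There is a constant $C_n$ with the following property. If $q_0,\dots,q_N\in R^n$ satisfy*

$$|q_j-q_m|\le|q_i-q_m|+\lambda|q_i-q_j|\qquad\text{for all } i<j<m, \tag{2.4}$$

*then $\sum_i|q_{i+1}-q_i|\le C_n\operatorname{diam}\{q_0,\dots,q_N\}$.*

**Proof:** Set $\eta=\sqrt\lambda$ and let $\mathcal W$ be a finite $\eta/2$-net of the unit sphere. Fix $i$ with $s_i:=|q_{i+1}-q_i|>0$. For $m>i+1$, the triangle inequality and (2.4) give $s_i\le2|q_m-q_i|+\lambda s_i$. Hence $|q_m-q_i|\ge s_i/3$ for all $m>i$.

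Let $\xi_m=(q_m-q_i)/|q_m-q_i|$ for $m>i$. Squaring (2.4) we get $\langle\xi_j,\xi_m\rangle\ge-\lambda$. By Carathéodory's theorem, every point of the convex hull of these vectors has squared norm at least $\frac1{n+1}-\lambda=\eta^2$. Normalizing the point of least norm, we obtain a unit vector whose inner product with each $\xi_m$ is at least $\eta$. So for some $w\in\mathcal W$,

$$\langle w,q_m-q_i\rangle\ge\eta s_i/6\qquad\text{for all } m>i.$$

Now set $\phi_i(w)=\min_{m\ge i}\langle w,q_m\rangle$. For each $w$ this is nondecreasing in $i$, and its total increase is at most the diameter. We have just seen that $\phi_{i+1}(w)-\phi_i(w)\ge\eta s_i/6$ for at least one $w\in\mathcal W$. Summing over $i$ and $w$, we get the result with $C_n=6\operatorname{card}(\mathcal W)/\eta$. ■

## 3. Cyclic quasimonotonicity of finite order

We begin with the geometric lemma. Its hypothesis should not be confused with (2.3): the sequence is now required to approach its earlier points, rather than its later ones.

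**Lemma 3.1.** *Let $p_0,\dots,p_N\in R^n$ satisfy $p_j\ne p_{j+1}$ for all $j<N$, and*

$$|p_i-p_{j+1}|\le|p_i-p_j|\qquad\text{for } 0\le i<j<N. \tag{3.1}$$

*Then $N\le183n$.*

**Proof:** We may assume that $N\ge1$ and $p_N=0$. For $j<N$ set $v_j=p_j-p_{j+1}$ and $d_j=|v_j|>0$. We shall show that the vectors $v_j/d_j$ are nearly orthogonal on average.

By (3.1), all the points $p_j$ with $j\ge i$ lie in the closed ball with center $p_i$ and radius $d_i$. The origin is one of them, so

$$|p_i|\le d_i,\qquad|p_{i+1}|\le2d_i,\qquad d_j\le2d_i\quad(i<j<N). \tag{3.2}$$

Relation (3.1) also gives $|p_i-p_j|\ge|p_i-p_N|$ for $i<j$, that is,

$$2\langle p_i,p_j\rangle\le|p_j|^2\qquad(i<j). \tag{3.3}$$

For $l<j<N$ we set

$$A_{lj}=|p_l-p_j|^2-|p_l-p_{j+1}|^2=|p_j|^2-|p_{j+1}|^2-2\langle p_l,v_j\rangle.$$

These numbers are nonnegative by (3.1). If $j\ge i+2$, then $2\langle v_i,v_j\rangle=A_{i+1,j}-A_{ij}$, and therefore

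$$4\langle v_i,v_j\rangle^2\le A_{ij}^2+A_{i+1,j}^2. \tag{3.4}$$

Fix $i\le N-3$. We divide $\{i+2,\dots,N-1\}$ into consecutive blocks $B_1,B_2,\dots$ as follows. The first block starts at $m_1=i+2$. If $B_a$ starts at $m_a$, then $B_{a+1}$ starts at the first index $j>m_a$ with $d_j<d_{m_a}/2$, provided there is one. Set $\delta_a=d_{m_a}$. Then $d_j\ge\delta_a/2$ for $j\in B_a$, and $\delta_{a+1}\le\delta_a/2$. In view of (3.2),

$$\sum_a\delta_a^2\le\frac43\,\delta_1^2\le\frac{16}3\,d_i^2. \tag{3.5}$$

Let $w_a=p_{m_a}/\delta_a$. By (3.2) we have $|w_a|\le1$. By (3.3), for $a<b$ we have $\langle w_a,w_b\rangle\le\delta_b/(2\delta_a)\le2^{a-b-1}$. Using $2c_ac_b\le c_a^2+c_b^2$, we deduce that for all numbers $c_a\ge0$,

$$\Big|\sum_ac_aw_a\Big|^2\le\sum_ac_a^2\Big(1+\sum_{b\ne a}2^{-|a-b|-1}\Big)\le2\sum_ac_a^2. \tag{3.6}$$

Now let $l\in\{i,i+1\}$ and choose $c_a=\max\{0,-\langle p_l,w_a\rangle\}$. Then $\sum_ac_a^2=-\langle p_l,\sum_ac_aw_a\rangle$. So (3.6) and the Cauchy-Schwarz inequality yield

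$$\sum_ac_a^2\le2|p_l|^2. \tag{3.7}$$

On the other hand, the sum of the numbers $A_{lj}$ over $j$ telescopes:

$$\sum_{j\in B_a}A_{lj}\le\sum_{j=m_a}^{N-1}A_{lj}=|p_{m_a}|^2-2\langle p_l,p_{m_a}\rangle\le\delta_a(\delta_a+2c_a).$$

The terms are nonnegative and $d_j\ge\delta_a/2$ on $B_a$. Hence $\sum_{j\in B_a}A_{lj}^2/d_j^2\le4(\delta_a+2c_a)^2$. Summing over $a$ and using (3.5), (3.7) and Minkowski's inequality, we obtain

$$\sum_{j\ge i+2}\frac{A_{lj}^2}{d_j^2}\le4\Big(\frac4{\sqrt3}\,d_i+2\sqrt2\,|p_l|\Big)^2 .$$

We insert this in (3.4), for $l=i$ and $l=i+1$, and use (3.2) once more:

$$\sum_{j\ge i+2}\frac{\langle v_i,v_j\rangle^2}{d_i^2d_j^2}\le\Big(\frac4{\sqrt3}+2\sqrt2\Big)^2+\Big(\frac4{\sqrt3}+4\sqrt2\Big)^2<90. \tag{3.8}$$

We conclude by the trace argument of [16]. Let $\Gamma$ be the Gram matrix of the $N$ unit vectors $v_j/d_j$. By (3.8) we have $\sum_{j>i}\Gamma_{ij}^2\le91$ for every $i$. Hence $\operatorname{tr}\Gamma^2\le183N$. Since $\Gamma$ is symmetric and has at most $n$ nonzero eigenvalues,

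$$N^2=(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}\Gamma^2\le183\,nN.\qquad\blacksquare$$

We can now prove the first main result.

**Theorem 3.2.** *Let $T:R^n\to2^{R^n}$ be $200n$-cyclically quasimonotone, and let $x:J\to R^n$ be a trajectory or a proximal sequence of $T$. Then*

$$\langle x^*(s),x(t)-x(s)\rangle\le0\qquad\text{for all } s\in E,\ t\in J,\ t\ge s. \tag{3.9}$$

*In particular, $x$ is self-contracted and $\ell(x)\le C_n\operatorname{diam}x(J)$.*

**Proof:** Set $k=200n$ and suppose that (3.9) fails for some $s<t$. Then $x(t)$ belongs to the open half-space

$$H=\{y\in R^n:\langle x^*(s),y-x(s)\rangle>0\}.$$

We define increasing sets of times by $L_0=\{s\}$ and

$$L_{m+1}=L_m\cup\{r\in E\cap[s,t]:\langle x^*(r),x(r')-x(r)\rangle>0\text{ for some } r'\in L_m\}.$$

Let $r\in L_m$ and $r\ne s$. Then there are times $r_0=s,r_1,\dots,r_{m'}=r$ in $E$, with $1\le m'\le m$, such that

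$$\langle x^*(r_i),x(r_{i-1})-x(r_i)\rangle>0,\qquad i=1,\dots,m'.$$

If $x(r)\in H$, then the points $x(r_{m'}),\dots,x(r_1),x(s)$ form a strict cycle of at most $m+1$ points. Since also $x(s)\notin H$, our assumption implies

$$x(L_m)\cap H=\emptyset\qquad\text{for } m\le k-1. \tag{3.10}$$

Set $t_m=\sup L_m$ and $p_m=x(t_m)$, so that $s=t_0\le t_1\le\dots\le t$. The point $p_m$ lies in the closure of $x(L_m)$. If $r\in E\cap(t_{m+1},t]$, then $r\notin L_{m+1}$. Hence $\langle x^*(r),y-x(r)\rangle\le0$ for all $y\in x(L_m)$, and so also for $y=p_m$. By (2.2),

$$r\mapsto|x(r)-p_m|\ \text{ is nonincreasing on } J\cap[t_{m+1},t]. \tag{3.11}$$

It follows that $p_0,\dots,p_k$ satisfy (3.1).

Let $m\le k-1$. Since $H$ is open, (3.10) shows that $p_m\notin H$, hence $p_m\ne x(t)$. By (3.11),

$$|p_{m+1}-p_m|\ge|x(t)-p_m|>0 .$$

Lemma 3.1 now gives $k\le183n$, a contradiction. This proves (3.9).

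Relation (2.3) follows from (3.9) and (2.2), applied with $y=x(c)$. The estimate of the length follows from Lemma 2.3. ■

By Example 2.1, the operator in Theorem 3.2 need not have a quasiconvex potential. Nevertheless, each single orbit has one.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2 there is a lsc quasiconvex function $f$, depending on the orbit, such that $x^*(r)$ is normal at $x(r)$ to $\{f\le f(x(r))\}$ for every $r\in E$.*

**Proof:** If $s,t\in E$ and $\langle x^*(s),x(t)-x(s)\rangle>0$, then $t<s$ by (3.9). Hence the operator with graph $\{(x(r),x^*(r)):r\in E\}$ has no strict cycle at all, and Theorem 2.2(i) applies. ■

The next example shows that the order has to grow with the dimension.

**Example 3.4.** Let $n\ge3$ and let $e_1,\dots,e_n$ be the standard basis, with indices taken modulo $n$. The quarter circles

$$S_j=\{\cos\varphi\,e_j+\sin\varphi\,e_{j+1}:0\le\varphi\le\pi/2\}$$

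form a closed curve $S$. Writing $x^j$ for the coordinates of $x$, we set

$$T_j(x)=x^{j+1}e_j-x^je_{j+1},\qquad T(x)=co\big(\{0\}\cup\{T_j(x):x\in S_j\}\big).$$

The operator $T$ has nonempty compact convex values, closed graph and bounded range. So it is upper semicontinuous on $R^n$. The curve $S$, traversed with unit speed in the direction of increasing $\varphi$, is a periodic trajectory of $T$. This trajectory is bounded and has infinite length.

We show that $T$ is $(n-1)$-cyclically quasimonotone. Since $T=\{0\}$ outside $S$, all points of a strict cycle lie on $S$. Give each $x\in S$ its unique label $(j,\varphi)$ with $0<\varphi\le\pi/2$. Suppose that $y\in S$ and $\langle x^*,y-x\rangle>0$ for some $x^*\in T(x)$.

The point $x$ belongs to a second arc only if $x=e_{j+1}$, and in that case $\langle T_{j+1}(x),y-x\rangle=-y^{j+2}\le0$. So in all cases

$$0<\langle T_j(x),y-x\rangle=y^j\sin\varphi-y^{j+1}\cos\varphi .$$

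This forces $y^j>0$. Hence the label of $y$ is either $(j-1,\psi)$ for some $\psi$, or $(j,\psi)$ with $\psi<\varphi$. A strict cycle must therefore visit all the arcs, and has at least $n$ points.

Combining Theorem 3.2 and Example 3.4, we obtain the following.

**Corollary 3.5.** *For $n\ge3$, let $\kappa(n)$ be the least $k$ such that all bounded trajectories of all $k$-cyclically quasimonotone operators on $R^n$ have finite length. Then $n\le\kappa(n)\le200n$.*

## 4. Cyclic monotonicity of order three

For cyclic monotonicity the required order does not depend on the dimension. We shall work with the following larger class (see [6], [3]).

**Definition 4.1.** Let $\theta>0$. An operator $T$ is called *$\theta$-angle-bounded* if, for all $x^*\in T(x)$, $y^*\in T(y)$ and $z^*\in T(z)$,

$$\langle x^*-y^*,y-z\rangle\le\theta\,\langle x^*-z^*,x-z\rangle. \tag{4.1}$$

Choosing $(y,y^*)=(x,x^*)$, we see that such an operator is monotone. For $\theta=1$, relation (4.1) is a rearrangement of the inequality defining 3-cyclic monotonicity. The class is stable under sums. It also contains operators to which Theorem 3.2 does not apply. For instance, the operator $T(a,b)=(\frac a2-b,a+\frac b2)$ of [10, Example 3.5] has a strict cycle of four points and satisfies (4.1) with $\theta=5/4$.

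Until the end of the proof of Theorem 4.4, proximal sequences have constant step. Multiplying $T$ by this step, we assume that $\alpha_r=1$. We denote by $\sigma(r)=|x^*(r)|$ the speed of the orbit. We first record two standard facts.

**Lemma 4.2.** *Let $x$ be a trajectory, or a proximal sequence with step 1, of a monotone operator. Then:*

*(i) $\sigma$ is nonincreasing on $E$.*

*(ii) For all $a\le b$ in $J$ and $c\in E$,*

$$|x(b)-x(c)|\le|x(a)-x(c)|+(b-a)\,\sigma(c). \tag{4.2}$$

**Proof:** (i) For a trajectory, monotonicity shows that $|x(r+h)-x(r)|$ is nonincreasing in $r$. Divide by $h$ and let $h\searrow0$. For a proximal sequence, monotonicity at $x(r)$ and $x(r+1)$ gives $|x^*(r+1)|^2\le\langle x^*(r),x^*(r+1)\rangle$.

(ii) By monotonicity, $-\langle x^*(r),x(r)-x(c)\rangle\le\sigma(c)|x(r)-x(c)|$. For a trajectory it follows that the derivative of $|x(r)-x(c)|$ is at most $\sigma(c)$ almost everywhere. For a proximal sequence it follows that

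$$|x(r)-x(c)|^2\le|x(r)-x(c)|\big(|x(r-1)-x(c)|+\sigma(c)\big).$$

In both cases we get (4.2). ■

Relation (4.2) says that the orbit is almost self-contracted with respect to those later points at which it moves slowly. The remaining difficulty is a long rotation at nearly constant speed, and the next lemma excludes it. The lemma is a local form of the smoothing effect, which is classical for subdifferentials [5] and, to our knowledge, is due to Baillon for angle-bounded operators. We give a direct proof.

**Lemma 4.3.** *Let $x$ be a trajectory, or a proximal sequence with step 1, of a $\theta$-angle-bounded operator. Let $u<u+W$ be points of $E$ with $\sigma(u)\le3\sigma(u+W)$. In the case of a proximal sequence, assume also that $W\ge18(1+\theta)$. Then*

$$\operatorname{diam}x(J\cap[u,u+W])\ge\frac{W\sigma(u+W)}{216(1+\theta)}. \tag{4.3}$$

**Proof:** We shift time so that $u=0$, and we set $\underline\sigma=\sigma(W)$ and $M=3\underline\sigma$. We may assume that $\underline\sigma>0$. By Lemma 4.2(i), $\underline\sigma\le\sigma\le M$ on $E\cap[0,W]$. For a proximal sequence, $h$ below is a positive integer, and an integral stands for the sum over the integers between its limits, both included.

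For $a,b\in E$ put

$$P(a,b)=\langle x^*(b),x(a)-x(b)\rangle,\qquad Q(a,b)=\langle x^*(a)-x^*(b),x(a)-x(b)\rangle .$$

Relation (4.1), applied to the points $x(c),x(b),x(a)$ in this order, reads

$$P(a,b)+P(b,c)\le P(a,c)+\theta\,Q(a,c). \tag{4.4}$$

Let $0<2h\le W$ and $D(a)=|x(a+2h)-x(a)|^2$. For a trajectory, $Q(a,a+2h)=-\frac12D'(a)$ almost everywhere. For a proximal sequence, $Q(a,a+2h)\le\frac12(D(a-1)-D(a))$; here $x(-1)$ is defined because $0\in E$, and $|x(0)-x(-1)|\le M$. In both cases

$$\int_0^{W-2h}Q(a,a+2h)\,da\le2h^2M^2 .$$

Now set $G(h)=\int_0^{W-h}P(a,a+h)\,da$. We take $b=a+h$ and $c=a+2h$ in (4.4) and integrate over $0\le a\le W-2h$. Since $|P(a,a+h)|\le hM^2$, each of the two integrals on the left is at least $G(h)-h^2M^2$. Dividing by $2h$, we obtain

$$\frac{G(2h)}{2h}\ge\frac{G(h)}h-(1+\theta)M^2h. \tag{4.5}$$

For a trajectory, let $h_0=W/(18(1+\theta))$. By dominated convergence, $G(h)/h\to\int_0^W\sigma^2\ge W\underline\sigma^2$ as $h\searrow0$. For a proximal sequence, let $h_0\ge1$ be the largest power of two not exceeding $W/(18(1+\theta))$. In this case $G(1)=\sum_{r=1}^W\sigma(r)^2\ge W\underline\sigma^2$.

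We add the inequalities (4.5) for $h=h_0/2,h_0/4,\dots$, using only the values $h\ge1$ in the second case. This gives

$$\frac{G(h_0)}{h_0}\ge W\underline\sigma^2-9(1+\theta)\underline\sigma^2h_0\ge\frac12W\underline\sigma^2 .$$

On the other hand $G(h_0)\le3W\underline\sigma\,d$, where $d$ is the diameter in (4.3). Hence $d\ge h_0\underline\sigma/6$. Since $h_0\ge W/(36(1+\theta))$, the lemma follows. ■

We now prove the second main result.

**Theorem 4.4.** *Let $T:R^n\to2^{R^n}$ be $\theta$-angle-bounded, and let $x:J\to R^n$ be a trajectory of $T$ or a proximal sequence with constant step. Then*

$$\ell(x)\le C(n,\theta)\operatorname{diam}x(J),$$

*where $C(n,\theta)$ depends only on $n$ and $\theta$. In particular this holds, with $\theta=1$, for every 3-cyclically monotone operator.*

**Proof:** We may assume that $\Delta=\operatorname{diam}x(J)$ is finite. We shall select points of the orbit which account for a fixed part of its length and satisfy (2.4).

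For a trajectory it suffices, by continuity and a shift of time, to estimate the length on $[0,\tau]$ when $0\in E$ and $r_j:=2^{-j}\tau\in E$ for all $j\ge0$. (Almost every $\tau>0$ in $J$ has the latter property.) For a proximal sequence it suffices to estimate the length on $\{0,\dots,N\}$, with $N\ge1$. In this case let $\tau$ be the largest power of two not exceeding $N$, and use only those $j\ge0$ for which $r_j:=2^{-j}\tau\ge1$.

Set $a_j=r_j\sigma(r_j)$. By Lemma 4.2(i), the sequence $(a_j)$ is summable, and in both cases the length $\ell$ to be estimated satisfies

$$\ell\le\Delta+\sum_ja_j. \tag{4.6}$$

Call an index $j$ *dominant* if $a_i\le2^{|i-j|/2}a_j$ for all $i$. Given $l$, let $j$ maximize $2^{-|l-j|/2}a_j$. Then $j$ is dominant, by the triangle inequality, and $a_l\le2^{-|l-j|/2}a_j$. Since $\sum_{m\in Z}2^{-|m|/2}<6$, we get

$$\sum_ja_j\le6\sum_{j\text{ dominant}}a_j. \tag{4.7}$$

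For a proximal sequence we discard the dominant indices with $r_j<36(1+\theta)$. As $a_j\le r_j\Delta$ in this case, they contribute at most $72(1+\theta)\Delta$ to the last sum. For a trajectory nothing is discarded.

Let $j$ be any remaining dominant index, and set $I_j=[r_{j+1},r_j]$. Since $a_{j+1}\le\sqrt2\,a_j$, we have $\sigma(r_{j+1})\le3\sigma(r_j)$. Thus

$$\sigma\le3a_j/r_j\qquad\text{on } E\cap I_j. \tag{4.8}$$

Lemma 4.3, with $W=r_j/2$, now gives

$$\operatorname{diam}x(J\cap I_j)\ge3\varepsilon a_j,\qquad\text{where }\ \varepsilon=\frac1{1296(1+\theta)}. \tag{4.9}$$

With $\lambda$ as in Lemma 2.3, fix a positive integer $L$ such that $3\cdot2^{-L/2}\le\lambda\varepsilon/2$. Let $j_1>j_2>\dots$ be finitely many of the remaining dominant indices, all congruent modulo $L$, and write $b_\nu=a_{j_\nu}$.

Put $t_0=0$ and $q_0=x(0)$. By (4.9), and by the density of $E$ in the case of a trajectory, we can successively choose $t_\nu\in E\cap I_{j_\nu}$ such that the points $q_\nu=x(t_\nu)$ satisfy

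$$|q_\nu-q_{\nu-1}|\ge\varepsilon b_\nu. \tag{4.10}$$

The times $t_\nu$ are increasing, and $t_{\nu-1}\le2^{-L}r_{j_\nu}$.

We now verify (2.4). For $i<\nu$, relations (4.2) and (4.8) give

$$|q_{\nu-1}-q_\nu|\le|q_i-q_\nu|+t_{\nu-1}\sigma(t_\nu)\le|q_i-q_\nu|+3\cdot2^{-L}b_\nu .$$

Together with (4.10) and the choice of $L$, this yields

$$|q_i-q_\nu|\ge\varepsilon b_\nu/2. \tag{4.11}$$

Next let $i<\nu<m$ and $g=j_\nu-j_m\ge L$. Since $j_\nu$ is dominant, $b_m\le2^{g/2}b_\nu$. Moreover $t_\nu\le2^{-g}r_{j_m}$. Hence, by (4.8) and (4.11),

$$t_\nu\,\sigma(t_m)\le3\cdot2^{-g}b_m\le3\cdot2^{-L/2}b_\nu\le\lambda|q_i-q_\nu| .$$

Applying (4.2) to the times $t_i,t_\nu,t_m$, we obtain

$$|q_\nu-q_m|\le|q_i-q_m|+\lambda|q_i-q_\nu| ,$$

which is (2.4).

Lemma 2.3 and (4.10) now show that $\sum_\nu b_\nu\le C_n\Delta/\varepsilon$. There are $L$ residue classes, so (4.6) and (4.7) give

$$\ell\le\big(1+432(1+\theta)+6LC_n/\varepsilon\big)\Delta .\qquad\blacksquare$$

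Order three cannot be replaced by order two when $n\ge2$. Indeed, the monotone operator $T(x)=(-x^2,x^1,0,\dots,0)$ has nonconstant periodic trajectories.

For operators on $R^n$ and their bounded trajectories, we have thus obtained the following implications:

$$\begin{array}{ccc}
\text{cyclically monotone} & \longrightarrow & \text{3-cyclically monotone}\\
\downarrow & & \downarrow\\
200n\text{-cyclically quasimonotone} & & \text{angle-bounded}\\
\downarrow & & \downarrow\\
\text{self-contracted trajectories} & \longrightarrow & \text{trajectories of finite length}
\end{array}$$

Both hypotheses are preserved when a normal cone is added, and so they apply to variational inequalities. Let $K\subseteq R^n$ be nonempty, convex and compact, let $N_K$ be its normal cone operator, and let $F:K\to R^n$. We set $T=F+N_K$ on $K$ and $T=\emptyset$ elsewhere. The orbits of $T$ are the solutions of the projected dynamical system and the iterates of the proximal point method.

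**Theorem 4.5.** *Let $F$ be continuous. Let $x$ be a trajectory of $F+N_K$ on $[0,+\infty)$, or an infinite proximal sequence with $\sum_r\alpha_r=+\infty$. Assume that one of the following holds:*

*(i) $F$ is $200n$-cyclically quasimonotone on $K$;*

*(ii) $F$ is angle-bounded on $K$ and, if $x$ is a proximal sequence, its step is constant.*

*Then $x$ has finite length and converges to a point $\bar x\in K$ such that*

$$\langle F(\bar x),y-\bar x\rangle\ge0\qquad\text{for all } y\in K. \tag{4.12}$$

**Proof:** For $z,y\in K$ and $z^*\in T(z)$ we have

$$\langle z^*,y-z\rangle\le\langle F(z),y-z\rangle. \tag{4.13}$$

So the points of a strict cycle of $T$ form a strict cycle of $F$, and in case (i) Theorem 3.2 applies. In case (ii), $T$ is angle-bounded because $N_K$ is cyclically monotone, and Theorem 4.4 applies. Thus $x$ has finite length and converges to some $\bar x\in K$.

Suppose that (4.12) fails for some $y\in K$. By (4.13) and continuity, there is $\delta>0$ such that $\langle x^*(r),y-x(r)\rangle\le-\delta$ for all large $r\in E$. For these $r$ we have $|x^*(r)|\ge\delta/\operatorname{diam}K$. The length equals $\int|x^*(r)|\,dr$ or $\sum_r\alpha_r|x^*(r)|$, so it is infinite. This is a contradiction. ■

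We end with the limits of these results. The estimates of the length are finite dimensional: in a Hilbert space, even the subdifferential of a convex function may have a bounded trajectory which does not converge in norm [2]. The constant $200$ has not been optimized. Finally, the operator of Example 3.4 is multivalued and is not pseudomonotone. We do not know whether, for continuous pseudomonotone maps on a convex set, cyclic quasimonotonicity of some order independent of the dimension already forces bounded trajectories to have finite length.

## References

[1] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in "Nonlinear Functional Analysis", Proc. Sympos. Pure Math. **18**, Part 1, Amer. Math. Soc., Providence, 1970, 1-9.

[2] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* **28** (1978), 369-376.

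[3] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.* **26** (1977), 137-150.

[4] S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich and X. Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, *Nonlinear Anal.* **66** (2007), 1198-1223.

[5] H. Brezis, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert", North-Holland, Amsterdam, 1973.

[6] H. Brezis and F.E. Browder, Nonlinear integral equations and systems of Hammerstein type, *Adv. Math.* **18** (1975), 115-147.

[7] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* **18** (1975), 15-26.

[8] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* **25** (2015), 1211-1239.

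[9] A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Th. Appl.* **182** (2019), 81-109.

[10] A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.* **237** (1999), 30-42.

[11] A. Daniilidis, O. Ley and S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, *J. Math. Pures Appl.* **94** (2010), 183-199.

[12] L. De Pascale and P. Pegon, The quasi-convex Rockafellar theorem, preprint, arXiv:2610.20542, 2026.

[13] M. Longinetti, P. Manselli and A. Venturi, On steepest descent curves for quasi convex families in $R^n$, *Math. Nachr.* **288** (2015), 420-442.

[14] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991), 211-227.

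[15] W.J. Shafer, Revealed preference cycles and the Slutsky matrix, *J. Econom. Theory* **16** (1977), 293-309.

[16] L.R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* **20** (1974), 397-399.
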